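\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{No algorithm converges for all continuous\\ variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
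We prove that, in dimension $n\ge2$, no algorithm based on evaluations of the operator converges to a solution of every continuous variational inequality on a compact convex set with nonempty interior. The algorithm may be adaptive and randomized, with exact values and unlimited memory, and it still fails with probability one on some problem. The same holds for Brouwer fixed points. For continuous point-to-set operators whose values are accessed one element at a time, the failure persists when the dual solution set is nonempty. In this model, the implementable linesearch sought by Burachik and D\'iaz Mill\'an therefore does not exist. Convex values restore convergence, but a convergent coordinate-free method must then store at least $n-3$ vectors, while $n$ suffice.
\end{abstract}

\section{Introduction}

By the theorem of Hartman and Stampacchia \cite{HS}, a variational inequality with a continuous operator on a compact convex set has a solution. We ask whether a solution can always be obtained as the limit of an iteration. Let $C\subseteq\RR^n$ be closed and convex, and let $T:C\rightrightarrows\RR^n$. The problem is
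\begin{equation}\label{prob}
\text{find } x_*\in C \text{ and } u_*\in T(x_*) \text{ with } \la u_*,x-x_*\ra\ge0 \text{ for all } x\in C,
\end{equation}
and its dual (or Minty) problem is
\begin{equation}\label{dual}
\text{find } x_*\in C \text{ with } \la u,x-x_*\ra\ge0 \text{ for all } x\in C \text{ and all } u\in T(x).
\end{equation}
Their solution sets are written $S_*$ and $S_0$, respectively.

For compact $C$ and continuous point-to-point $T$, simplicial methods \cite{Scarf,Eaves} generate sequences whose cluster points lie in $S_*$. Known proofs that the whole sequence converges need further assumptions. Ye and He \cite{YH} obtained convergence from $S_0\neq\emptyset$, and under the same condition Lipschitz problems can be solved approximately in polynomial time \cite{AFSZ}. Konnov \cite{Konnov} uses the dual problem to treat convex-valued operators.

Burachik and D\'iaz Mill\'an \cite{BDM} proved convergence of the whole sequence for continuous, locally bounded point-to-set operators, with no convexity assumption on the values. Their Algorithm~F has three costly features. It needs $S_0\ne\emptyset$, its linesearch needs the whole set $T(x)$, and it keeps every halfspace that it generates. They pose the construction of an implementable linesearch as an open problem. Recent point-to-set methods also rely on strong subroutines, such as a resolvent \cite{SFJ} or an approximate maximizer of the dual gap \cite{DM}.

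In the present paper we show that each of the three features reflects an obstruction in the problem itself.
\begin{itemize}
\item[(i)] \emph{The assumption $S_0\neq\emptyset$ cannot be dropped.} Let $n\ge2$. For every algorithm that evaluates the operator at points of its choice, there is a solvable problem with a continuous point-to-point operator on which, with probability one, the iterates do not converge to a solution (Theorem~\ref{main}). This is our main result. One operator serves for any countable family of algorithms, and hence for all finite programs at once.
\item[(ii)] \emph{Single elements of $T(x)$ are not enough.} Under the assumptions of \cite{BDM}, every algorithm that receives one element of $T(x)$ per call fails in the same way, even when each $T(x)$ has at most two elements (Theorem~\ref{linesearch}).
\item[(iii)] \emph{The memory cannot be bounded independently of $n$.} For Lipschitz convex-valued operators with $S_0\neq\emptyset$, single elements are enough. However, a convergent deterministic method built from linear combinations and inner products must store at least $n-3$ vectors (Theorem~\ref{memory}).
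\end{itemize}

Earlier negative results are of three kinds. Complexity bounds \cite{HPV,Sikorski} concern what can be guaranteed after finitely many evaluations. Computability results \cite{Orevkov,Baigger,BLMP} concern approximation with a known error, for maps given with a modulus of continuity. Both kinds apply to classes on which a convergent algorithm does exist (Example~\ref{modulus}). Results of the third kind exclude convergence or stability for restricted dynamics, such as continuous iterations with finite memory \cite{Saari,MPPS,SFJP}. In (i) and (ii) we ask for no rate and no stopping rule, and the form of the iteration is unrestricted. As far as we know, these statements are new. Statement (iii) differs from the known tradeoffs between memory and queries \cite{MSSV,YB} in that no number of evaluations compensates for the missing memory.

Our proofs borrow several ideas. The grid shape of the solution set comes from Orevkov and Baigger \cite{Orevkov,Baigger}. The combination of a majority vote with Lebesgue density is that of Jockusch and Soare \cite{JS}, and binary choices that may be revised infinitely often appear in the analysis of the Bolzano--Weierstrass theorem in \cite{BGM}. The additional difficulty here is to keep the operator continuous and consistent with exact values at adaptively chosen random points. The proof of (iii) starts from a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}.

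Section~\ref{preli} fixes the notation and the notion of algorithm. Section~\ref{constr} constructs the operator, and Section~\ref{analysis} proves (i) and (ii). Section~\ref{stored} proves (iii). Section~\ref{examples} gives convergent algorithms which show where these results stop, and Section~\ref{conclu} concludes.

\section{Preliminaries}\label{preli}

We write $P_C$ for the orthogonal projection onto $C$ and $B[x,\rho]$ for the closed ball with center $x$ and radius $\rho$. The coordinates of $x\in\RR^n$ are $x_1,\dots,x_n$. Lebesgue measure on $[0,1]$ is denoted by $\PP$.

The operator $T$ is \emph{outer-semicontinuous} if its graph is closed. It is \emph{inner-semicontinuous} if, whenever $x^k\to x$ in $C$ and $u\in T(x)$, there are $u^k\in T(x^k)$ with $u^k\to u$. It is \emph{continuous} if it has both properties. The assumptions of \cite{BDM} are:
\begin{itemize}
\item[\bf(A1)] $T(x)\neq\emptyset$ for all $x\in C$;
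\item[\bf(A2)] $T$ is continuous on $C$;
\item[\bf(A3)] $T$ is locally bounded on $C$;
\item[\bf(A4)] $S_0\neq\emptyset$.
\end{itemize}

\begin{definition}\label{alg}
An \emph{algorithm} on $C$ is a sequence of maps
\[
(\omega,u^0,\dots,u^{k-1})\longmapsto(z^k,x^k)\in C\times\RR^n,\qquad k=0,1,\dots,
\]
where $\omega\in[0,1]$ is a random seed. We call $z^k$ the \emph{evaluation point} and $x^k$ the \emph{iterate}. The \emph{run} on a map $f:C\to\RR^n$ is obtained by taking $u^k=f(z^k)$. We require only that, for Borel $f$, each $z^k$ and $x^k$ be a measurable function of $\omega$.
\end{definition}

For deterministic algorithms the last requirement is void. Linesearches and other inner loops are covered by repeating the current iterate, and so is finite termination. For a point-to-set operator, the algorithm is run on a selection of $T$. This models a subroutine that returns some element of $T(z^k)$.

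\subsection{Some useful results}

We use four standard facts. The first follows from the characterization of $P_C$.

\begin{fact}\label{proj}
For point-to-point $T$, we have $x\in S_*$ if and only if $x=P_C(x-T(x))$.
\end{fact}

\begin{fact}\label{homog}
Let $V\subseteq\RR^n$ be open and connected, and let $p,p'\in V$. There is a homeomorphism $h$ of $\RR^n$ with $h(p')=p$ which is the identity outside $V$.
\end{fact}
\begin{proof}
If $V$ is a ball, map each segment from $p'$ to a boundary point affinely onto the segment from $p$ to that point. In general, join $p'$ to $p$ by a finite chain of balls in $V$.
\end{proof}

The next fact is a consequence of the Lebesgue density theorem.

\begin{fact}\label{density}
If $A\subseteq[0,1]$ is measurable and $\PP(A\cap E)\le\frac23\PP(E)$ for every interval $E\subseteq[0,1]$ with rational endpoints, then $\PP(A)=0$.
\end{fact}

\begin{fact}[{\cite[Theorem 3.3.4]{HJ}}]\label{horn}
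Let $\Delta_r(A)$ be the product of the $r$ largest singular values of a matrix $A$. Then $\Delta_r(AB)\le\Delta_r(A)\Delta_r(B)$.
\end{fact}

\section{The construction}\label{constr}

Fix $n\ge2$ and an algorithm on $\RR^n$. We construct a continuous map $f$ with $\|f(x)\|=\min\{\varphi(x_1),\varphi(x_2)\}$. The zeros of $\varphi$ lie in a Cantor-type set, which is built so as to avoid the evaluation points. Each binary digit of this set has a marked value, and $\varphi$ includes a penalty for taking the other value. When most runs agree with the mark, we switch the mark and halve the penalty. The direction of $f$ has a singular point, which must follow the marks. Moving it without changing the values already seen is the step that needs two dimensions.

Let $U:=(0,1)^n$. Let $(E_i,j_i)_{i\ge1}$ list all pairs consisting of a nondegenerate interval $E\subseteq[0,1]$ with rational endpoints and an index $j\in\{1,2\}$. At stage $t$ we have:
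\begin{itemize}
\item disjoint nondegenerate closed intervals $I_s$, $s\in\{0,1\}^t$, with union $K_t$;
\item a marked word $a^t\in\{0,1\}^t$ and penalties $w^t_1,\dots,w^t_t>0$;
\item a continuous function $\varphi_t:\RR\to(0,\infty)$ such that
\begin{equation}\label{value}
\varphi_t=2^{-t}+\sum_{i=1}^t w_i^t\,|s_i-a_i^t|\quad\text{on } I_s,\qquad s\in\{0,1\}^t;
\end{equation}
\item a continuous map $\nu_t$ from $\RR^n\setminus\{p^t\}$ to the unit sphere, where every coordinate of $p^t$ equals the midpoint of $I_{a^t}$.
\end{itemize}
The operator is still undecided on the set
\[
\Gamma_t:=\{x\in\RR^n:x_1\in K_t\text{ or }x_2\in K_t\},
\]
which contains $p^t$. Put $f_t(x):=\min\{\varphi_t(x_1),\varphi_t(x_2)\}\,\nu_t(x)$ for $x\notin\Gamma_t$, and $f_t:=0$ on $\Gamma_t$. For $1\le i\le t$ and $b\in\{0,1\}$, let $D_i^b$ be the union of the intervals $I_s$ with $s\in\{0,1\}^i$ and $s_i=b$.

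\begin{framed}
\noindent\textbf{Construction.}

\medskip\noindent\textbf{Initialization:} Set $I_\emptyset:=[0,1]$, $\varphi_0:=1$, $\nu_0(x):=(x-p^0)/\|x-p^0\|$ and $t\leftarrow0$.

\medskip\noindent\textbf{Step 1 (Simulation):} Run the algorithm on $f_t$. Let $k_t(\omega)$ be the first $k$ such that $k=t$ or $z^k\in\Gamma_t$. For $1\le i\le t$ and $b\in\{0,1\}$, set
\[
\pi_{i,t}^b:=\PP\big(E_i\cap\{x^{k_t}_{j_i}\in D_i^b\}\big)/\PP(E_i).
\]

\noindent\textbf{Step 2 (Intervals):} In the interior of each $I_s$, $s\in\{0,1\}^t$, choose two disjoint nondegenerate closed intervals $I_{s0},I_{s1}$, in such a way that
\begin{equation}\label{avoid}
\PP(z^{k_t}\in\Gamma_{t+1})\le2^{-t}.
\end{equation}

\noindent\textbf{Step 3 (Marks):} For each $i\le t$, let $b=a_i^t$. If $\pi_{i,t}^b>2/3$, \emph{switch} digit $i$ by setting $a_i^{t+1}:=1-b$ and $w_i^{t+1}:=w_i^t/2$. Otherwise keep its mark and penalty. For the new digit set $a_{t+1}^{t+1}:=0$ and $w_{t+1}^{t+1}:=2^{-t-1}$.

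\medskip\noindent\textbf{Step 4 (Norm):} Let $\varphi_{t+1}:=\varphi_t$ outside $\inte K_t$. Define $\varphi_{t+1}$ on $K_{t+1}$ by \eqref{value}, and interpolate affinely on the remaining intervals.

\medskip\noindent\textbf{Step 5 (Direction):} Set
\[
V_t:=\{x\in U:x_1\in\inte I_{a^t}\text{ or }x_2\in\inte I_{a^{t+1}}\}.
\]
Take a homeomorphism $h_t$ of $\RR^n$ with $h_t(p^{t+1})=p^t$ which is the identity outside $V_t$, and let $\nu_{t+1}:=\nu_t\circ h_t$. Set $t\leftarrow t+1$ and go to Step 1.
\end{framed}

\begin{proposition}\label{welldef}
The Construction is well defined. Moreover, $\Gamma_{t+1}\subseteq\Gamma_t$, and $f_{t+1}=f_t$ outside $\Gamma_t$.
\end{proposition}
\begin{proof}
The map $f_t$ is Borel, so the events in Steps 1 and 2 are measurable. The laws of $z_1^{k_t}$ and $z_2^{k_t}$ have at most countably many atoms. Choose two points in each $\inte I_s$ which are atoms of neither law. Sufficiently small intervals around these points satisfy \eqref{avoid}.

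The set $V_t$ is the union of two intersecting open boxes. The first contains $p^t$ and the second contains $p^{t+1}$, so $h_t$ exists by Fact~\ref{homog}. Finally, $K_{t+1}\subseteq K_t$ and $V_t\subseteq\Gamma_t$. Hence Steps 4 and 5 do not alter $f_t(x)$ when $x\notin\Gamma_t$.
\end{proof}

\section{Non-convergence Analysis}\label{analysis}

We first pass to the limit in the Construction, beginning with the norm.

\begin{proposition}\label{phi}
The functions $\varphi_t$ converge uniformly to a bounded continuous function $\varphi\ge0$. With $Z:=\varphi^{-1}(0)$, the following hold.
\begin{itemize}
\item[(i)] $\delta_t:=\max\{\varphi(\xi):\xi\in I_{a^t}\}$ tends to $0$.
\item[(ii)] $\emptyset\neq Z\subseteq\inte D_i^0\cup\inte D_i^1\subseteq(0,1)$ for every $i\ge1$.
\item[(iii)] If digit $i$ is switched finitely many times and its final mark is $b$, then $Z\subseteq D_i^b$.
\end{itemize}
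\end{proposition}
\begin{proof}
By Step 4, the maximum of $|\varphi_{t+1}-\varphi_t|$ is attained on $K_{t+1}$. By \eqref{value} it is at most $2^{-t-1}+\sum w_i^t$, where the sum is over the digits switched at stage $t$. The penalty of digit $i$ starts at $2^{-i}$ and is halved at each switch. Therefore
\[
\sum_{t\ge0}\|\varphi_{t+1}-\varphi_t\|_\infty\le1+\sum_{i\ge1}2\cdot2^{-i}=3,
\]
which gives uniform convergence. Since $\varphi_t=2^{-t}$ on $I_{a^t}$, (i) follows, and $Z\ne\emptyset$ by compactness of $[0,1]$. Outside $K_{i+1}$ we have $\varphi=\varphi_{i+1}>0$. Thus $Z\subseteq K_{i+1}$, which proves (ii).

In (iii), let $w>0$ be the final penalty of digit $i$. A point of $Z\cap D_i^{1-b}$ would belong to every $K_t$. By \eqref{value}, we would have $\varphi_t\ge w$ at this point for all large $t$, a contradiction.
\end{proof}

\begin{proposition}\label{limit}
There is a continuous $f:\RR^n\to\RR^n$ such that:
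\begin{itemize}
\item[(i)] $\|f(x)\|=\min\{\varphi(x_1),\varphi(x_2)\}$ for all $x$;
\item[(ii)] $f(x)$ is a nonnegative multiple of $x-p^0$ for $x\notin U$;
\item[(iii)] $f=f_t$ outside $\Gamma_t$, for every $t$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\mu(x):=\min\{\varphi(x_1),\varphi(x_2)\}$. On $V_t$ we have $\mu\le\max\{\delta_t,\delta_{t+1}\}$, which tends to $0$. So a point with $\mu(x)>0$ has a neighborhood that is disjoint from $V_t$ for all $t$ from some $t_0$ on. This neighborhood does not contain $p^{t}$ for $t\ge t_0$, and $\nu_t=\nu_{t_0}$ on it. Hence $\nu:=\lim_t\nu_t$ exists and is continuous on $\{\mu>0\}$.

Define $f:=\mu\nu$ on this set and $f:=0$ elsewhere. Then (i) holds, and it gives continuity at the zeros of $\mu$. Property (ii) holds because $V_t\subseteq U$ for all $t$, and (iii) follows from Proposition~\ref{welldef}.
\end{proof}

From now on, $(z^k,x^k)$ denotes the run on $f$. By Proposition~\ref{limit}(iii) and induction on $k$, it coincides with the run on $f_t$ for $k\le k_t$. Thus $k_t$, $\pi_{i,t}^b$ and \eqref{avoid} may all be read as referring to the run on $f$. Next we show that the simulations eventually cover this whole run.

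\begin{proposition}\label{progress}
With probability one, $k_t\to\infty$.
\end{proposition}
\begin{proof}
By \eqref{avoid} and the Borel--Cantelli lemma, almost surely $z^{k_t}\notin\Gamma_{t+1}$ for all large $t$. The earlier evaluation points lie outside $\Gamma_t\supseteq\Gamma_{t+1}$, and $k_t<t+1$. Hence $k_{t+1}>k_t$ for all large $t$.
\end{proof}

Both theorems of this section rest on the following result.

\begin{proposition}\label{key}
With probability one, neither $(x^k_1)_{k\in\NN}$ nor $(x^k_2)_{k\in\NN}$ converges to a point of $Z$.
\end{proposition}
\begin{proof}
Fix $j\in\{1,2\}$, and let $A$ be the event that $(x_j^k)$ converges to a point of $Z$. Take $i$ with $j_i=j$. Split $A\cap E_i$ into $A^0$ and $A^1$ according to whether the limit lies in $D_i^0$ or $D_i^1$. By Propositions~\ref{phi}(ii) and~\ref{progress}, almost everywhere on $A^b$ we have $x_j^{k_t}\in D_i^b$ for all large $t$. Fatou's lemma gives
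\begin{equation}\label{fatou}
\PP(A^b)\le\PP(E_i)\liminf_{t\to\infty}\pi_{i,t}^b,\qquad b\in\{0,1\}.
\end{equation}

\textbf{Case 1:} digit $i$ is switched finitely many times. Let $b$ be its final mark. Then $A^{1-b}=\emptyset$ by Proposition~\ref{phi}(iii), and $\pi_{i,t}^b\le2/3$ for all large $t$ by Step 3.

\textbf{Case 2:} digit $i$ is switched infinitely many times. Its mark alternates, so for each $b$ there are infinitely many $t$ with $\pi_{i,t}^{1-b}>2/3$. Since $\pi_{i,t}^0+\pi_{i,t}^1\le1$, both lower limits in \eqref{fatou} are at most $1/3$.

In both cases $\PP(A\cap E_i)\le\frac23\PP(E_i)$. By Fact~\ref{density}, $\PP(A)=0$.
\end{proof}

We can now prove the main result. In the next two proofs we assume that $[-1,1]^n\subseteq C$. This is achieved by a translation and a dilation of the variable, which carry algorithms to algorithms and preserve Problems \eqref{prob} and \eqref{dual}.

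\begin{theorem}\label{main}
Let $n\ge2$, and let $C\subseteq\RR^n$ be closed and convex with nonempty interior. For every algorithm on $C$ there is a bounded continuous operator $T:C\to\RR^n$, with $S_*\neq\emptyset$, such that the run on $T$ satisfies
\[
\PP\big((x^k)_{k\in\NN}\text{ converges to a point of }S_*\big)=0.
\]
Given countably many algorithms, the same $T$ can be chosen for all of them.
\end{theorem}
\begin{proof}
Regard the algorithm as one on $\RR^n$, apply the Construction, and let $T$ be the restriction of $f$ to $C$. Every zero of $T$ is a solution. Conversely, suppose that $T(x)\ne0$. If $x\in U$, then $x$ is interior to $C$, so $x\notin S_*$. If $x\notin U$, then $\la T(x),p^0-x\ra<0$ by Proposition~\ref{limit}(ii), and again $x\notin S_*$. Hence
\[
S_*=\{x\in C:x_1\in Z\text{ or }x_2\in Z\}\neq\emptyset,
\]
and the first claim follows from Proposition~\ref{key}.

Given a sequence of algorithms, partition $[0,1]$ into intervals of positive length, and on the $i$-th interval run the $i$-th algorithm with the seed rescaled. The first claim, applied to this single algorithm, gives the second.
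\end{proof}

\begin{corollary}\label{brouwer}
Let $C$ be as in Theorem~\ref{main} and compact. For every algorithm there is a continuous $F:C\to C$ such that, with probability one, the run on $F$ does not converge to a fixed point of $F$.
\end{corollary}
\begin{proof}
A value of $F(x):=P_C(x-T(x))$ is computed from one value of $T$, so the given algorithm defines an algorithm that is run on $T$. Apply Theorem~\ref{main} and Fact~\ref{proj}.
\end{proof}

\begin{remark}
The same conclusion holds for Nash equilibria. Let two players choose $x\in C$ and $y\in C$, with costs $\|x-y\|^2$ and $\|y-F(x)\|^2$. The equilibria are the pairs with $x=y=F(x)$. The costs, and their gradients in each player's own variable, are computed from one value of $F$. So no procedure using this information converges to an equilibrium in all such games.
\end{remark}

We turn to the open problem of \cite{BDM}.

\begin{theorem}\label{linesearch}
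Let $n$ and $C$ be as in Theorem~\ref{main}. For every algorithm on $C$ there are an operator $T:C\rightrightarrows\RR^n$ satisfying {\bf(A1)}--{\bf(A4)}, with at most two elements in each $T(x)$, and a Borel selection $g$ of $T$, such that with probability one the run on $g$ does not converge to a point of $S_*$.
\end{theorem}
\begin{proof}
Let $e$ be the second coordinate vector, and put $\sgn0:=1$. Define an auxiliary algorithm on $\RR^n$ with the same iterates as the given one. When the given algorithm asks for a value at $z$, the auxiliary one evaluates at $(z_1,\dots,z_1)$, receives some $u$, and passes on the vector $\|u\|\sgn(z_2)e$. Apply the Construction to the auxiliary algorithm. Since $\|f(z_1,\dots,z_1)\|=\varphi(z_1)$, its run on $f$ has the same iterates as the run of the given algorithm on
\[
g(x):=\varphi(x_1)\sgn(x_2)\,e .
\]

Pick $\zeta\in Z$ and set $x_*:=(\zeta,0,\dots,0)\in\inte C$. For $x\ne x_*$, write $d:=(x-x_*)/\|x-x_*\|$ and
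\[
g_\pm(x):=\varphi(x_1)\big(\pm e-2\min\{0,\la\pm e,d\ra\}\,d\big).
\]
Set $g_\pm(x_*):=0$ and $T(x):=\{g_+(x),g_-(x)\}$. The vector in parentheses is either $\pm e$ or its reflection in the hyperplane $d^\perp$. It is a unit vector, and its inner product with $d$ is $|\la e,d\ra|$. Thus $\|g_\pm(x)\|=\varphi(x_1)$ and $x_*\in S_0$. Both maps $g_\pm$ are bounded and continuous, including at $x_*$ because $\varphi(\zeta)=0$. So {\bf(A1)}--{\bf(A4)} hold. Since $\la\sgn(x_2)e,x-x_*\ra=|x_2|\ge0$, we have $g(x)\in T(x)$.

Let $x\in S_*$, with $u\in T(x)$ as in \eqref{prob}. For small $\tau>0$ we have $x_*-\tau u\in C$, and therefore
\[
0\le\la u,x_*-\tau u-x\ra\le-\tau\|u\|^2 .
\]
Hence $u=0$, that is, $x_1\in Z$. Proposition~\ref{key} completes the proof.
\end{proof}

\begin{remark}
Algorithm F of \cite{BDM}, which sees both elements of $T(x)$, converges on this operator. By Theorem~\ref{linesearch}, its convergence theorem cannot be kept with any linesearch that works from arbitrary elements of $T(x)$, even if the other steps are changed as well. Asking for many distinct elements does not help. Indeed, the proof applies equally to $\{\lambda g_\pm(x):1\le\lambda\le2\}$, for which the subroutine can return the whole segment $\{\lambda g(x):1\le\lambda\le2\}$.
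\end{remark}

\section{The number of stored vectors}\label{stored}

For convex-valued operators satisfying {\bf(A1)}--{\bf(A4)}, single elements suffice if all halfspaces are kept (Example~\ref{convex}). We now ask how much must be kept. Coordinates would allow many vectors to be encoded in the digits of one, so we consider methods that use only the Euclidean structure. In this section $C=\RR^n$, and the starting point is the origin.

\begin{definition}
A \emph{coordinate-free method with memory $m$} stores vectors $v_1^k,\dots,v_m^k$, all zero for $k=0$. At iteration $k$ it forms $z^k$ and $x^k$ as linear combinations of these vectors, receives an arbitrary $u^k\in T(z^k)$, and records the Gram matrix of $(v_1^k,\dots,v_m^k,u^k)$. It then forms each $v_i^{k+1}$ as a linear combination of these $m+1$ vectors. All coefficients are arbitrary functions of the Gram matrices recorded so far.
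\end{definition}

The number of stored scalars is unlimited. Extragradient, inertial and Halpern iterations are of this form with $m$ independent of $n$. So are methods that project the starting point onto a bounded number of old or aggregated halfspaces.

We first run such a method in $\ell^2$, with orthonormal basis $(e_i)_{i\ge1}$. Given positive numbers $\eps_1,\eps_2,\dots$, put $c_k:=\sum_{i\le k}\eps_ie_i$ and supply the answers
\[
u^k:=z^k-c_{k+1}.
\]
We call this the \emph{free run}. We shall copy it into $\RR^n$ in two ways which the method cannot distinguish. Let
\[
M_k:=\spa\{v_1^k,\dots,v_m^k,c_k\},\qquad N_k:=M_k+\RR e_{k+1}.
\]
The space $M_k$ depends only on $\eps_1,\dots,\eps_k$, lies in $\spa\{e_1,\dots,e_k\}$, and has dimension at most $d:=m+1$. The space $N_k$ contains $z^k$, $x^k$, $u^k$ and $M_{k+1}$.

Let $\Pi_k$ and $P_k$ be the orthogonal projections onto $M_k$ and $\spa\{e_1,\dots,e_k\}$. For $l\ge k$ we have $M_l\subseteq M_k+\spa\{e_{k+1},\dots,e_l\}$, so the range of $P_k-\Pi_k$ is orthogonal to $M_l$. Thus
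\begin{equation}\label{markov}
\Pi_lP_k=\Pi_l\Pi_k,\qquad k\le l.
\end{equation}
The next lemma produces long stretches of the run which leave only a bounded trace in the memory.

\begin{lemma}\label{blocks}
There are a positive sequence $\eps\in\ell^2$, a constant $B$, and finitely supported vectors $g^1,g^2,\dots$ with entries in $\{0,1\}$, the support of each preceding that of the next, such that $\la g^j,\eps\ra=1$ and $\|\Pi_kg^j\|\le B$ for all $j$ and $k$.
\end{lemma}
\begin{proof}
For a finite positive sequence $p=(\eps_1,\dots,\eps_k)$, write $|p|:=k$, $\|p\|^2:=\sum_{i\le k}\eps_i^2$ and $\Pi_p:=\Pi_k$. Write $q\succeq p$ if $q$ extends or equals $p$. In that case let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Pi_q\Pi_p$. They lie in $[0,1]$, and at most $d$ of them are nonzero. Set
\[
\Delta_r(p,q):=\sigma_1\cdots\sigma_r,\qquad \tau(p,q):=\sum_i\sigma_i^2=\sum_{i\le|p|}\|\Pi_qe_i\|^2,
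\]
where $\Delta_0:=1$ and the last equality uses \eqref{markov}. By \eqref{markov} and Fact~\ref{horn},
\begin{equation}\label{submult}
\Delta_r(p,q')\le\Delta_r(p,q)\,\Delta_r(q,q'),\qquad q'\succeq q\succeq p.
\end{equation}

\emph{Choice of $r$.} Let $r\in\{0,\dots,d\}$ be the largest integer for which there are $p$ and $\theta,\beta>0$ with $\Delta_r(p,q)\ge\theta$ for all $q$ in
\[
\mathcal P:=\{q\succeq p:\|q\|^2\le\|p\|^2+2\beta\}.
\]
Fix such $p,\theta,\beta$. By maximality, every $q$ has extensions $q'$ for which $\|q'\|^2-\|q\|^2$ and $\Delta_{r+1}(q,q')$ are both arbitrarily small. Since $\sigma_{r+1}^{r+1}\le\Delta_{r+1}$ and $\tau\le r+d\sigma_{r+1}^2$, for every $q$ and $\eta>0$ there is $q'\succeq q$ with
\begin{equation}\label{refresh}
\|q'\|^2\le\|q\|^2+\eta\quad\text{and}\quad\tau(q,q')\le r+\eta .
\end{equation}

\emph{A potential.} Let $K:=(1-\log\theta)/\beta$, and define on $\mathcal P$
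\[
\Psi(q):=-\log\Delta_r(p,q)-K\big(\|q\|^2-\|p\|^2\big).
\]
Then $\Psi\le-\log\theta$ and $\Psi(p)\ge0$. If $\Psi(q)>-1$, then $\|q\|^2\le\|p\|^2+\beta$. Also, by \eqref{submult}, $\Psi(q')\ge\Psi(q)-K(\|q'\|^2-\|q\|^2)$ for $q'\succeq q$ in $\mathcal P$.

\emph{One block.} Let $q\in\mathcal P$ satisfy $\Psi(q)>-1$. Choose an integer $N$ with $2/N\le\beta$ and $\Psi(q)-2K/N>-1$. Choose $q_0\succeq q$ in $\mathcal P$ such that $\Psi(q_0)\ge\Psi(q)$ and $\Psi(q_0)$ is within $1/N$ of the supremum of $\Psi$ over the extensions of $q$ in $\mathcal P$. For $l=1,\dots,N$, append the entry $1/N$ to $q_{l-1}$, call its index $i_l$, and extend the result by \eqref{refresh} with $\eta=1/N^2$ to obtain $q_l$. Then $\|q_l\|^2-\|q_0\|^2\le2/N$. Hence $q_l\in\mathcal P$ and $\Psi(q_N)>-1$.

From $\Psi(q_l)\le\Psi(q_0)+1/N$ and \eqref{submult} we get $\log\Delta_r(q_0,q_l)\ge-(2K+1)/N$. Since $\sigma^2\ge1+2\log\sigma$, it follows that
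\[
\sum_{i\le|q_0|}\|\Pi_{q_l}e_i\|^2=\tau(q_0,q_l)\ge r-\frac{4K+2}{N}.
\]
On the other hand, $\sum_{i\le i_l}\|\Pi_{q_l}e_i\|^2\le r+1/N$ by \eqref{refresh}. Subtracting,
\[
\sum_{h=1}^l\|\Pi_{q_l}e_{i_h}\|^2\le\frac{4K+3}{N}.
\]
Let $g:=e_{i_1}+\dots+e_{i_N}$. Since $\Pi_{q_l}e_{i_h}=0$ for $h>l$, the Cauchy--Schwarz inequality gives $\|\Pi_{q_l}g\|\le\sqrt{4K+3}$ for $0\le l\le N$.

Now consider any continuation $\eps$ of $q_N$. Clearly $\la g,\eps\ra=1$, and $\Pi_kg=0$ for $k\le|q_0|$. For other $k$, take the largest $l\le N$ with $|q_l|\le k$. Then $P_kg$ and $P_{|q_l|}g$ differ by at most one basis vector, and \eqref{markov} gives
\[
\|\Pi_kg\|\le\|\Pi_{q_l}g\|+1\le B:=\sqrt{4K+3}+1 .
\]

Start with $q=p$ and repeat this step indefinitely, each time from the last $q_N$. The resulting sequence satisfies $\|\eps\|^2\le\|p\|^2+2\beta$, and $B$ is the same for every block.
\end{proof}

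Fix this $\eps$, and let $X$ be the space of finitely supported sequences.

\begin{lemma}\label{functional}
There is a linear functional $\gamma$ on $X$ such that $|\gamma(v)|\le\|v\|/2$ on every $N_k$, and $(\gamma(c_k))_{k\in\NN}$ does not converge.
\end{lemma}
\begin{proof}
Divide the vectors $g^j$ into consecutive groups of $d+1$. For a given group, let $k$ be the last index in its supports. As $\dim M_k\le d$, the group has a combination $y=\sum_j\lambda_jg^j$ with $\max_j|\lambda_j|=1$ and $\Pi_ky=0$. Then $\Pi_ly=0$ for $l\ge k$ by \eqref{markov}, and also when $l$ precedes the supports of the group. So for each $l$ at most one group has $\Pi_ly\neq0$, and for that group $\|\Pi_ly\|\le(d+1)B$.

Let $\gamma(v)$ be the sum of $\la y,v\ra$ over all groups. Since $|\gamma(e_i)|\le1$, we have $|\gamma(v)|\le((d+1)B+1)\|v\|$ on every $N_l$. As $k$ crosses the support of $g^j$, the value $\gamma(c_k)$ changes by $\lambda_j\la g^j,\eps\ra=\lambda_j$. This has modulus one at least once in every group, so $\gamma(c_k)$ does not converge. It remains to rescale $\gamma$.
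\end{proof}

The next lemma copies the free run into $\RR^n$ with two coordinates prescribed.

\begin{lemma}\label{embed}
Let $n\ge m+4$, and let $G:X\to\RR^2$ be linear with $\|Gv\|\le\|v\|$ on every $N_k$. There is a linear $J:X\to\RR^{n-2}$ such that $(G,J):X\to\RR^n$ is isometric on every $N_k$.
\end{lemma}
\begin{proof}
The form $Q(v,v'):=\la v,v'\ra-\la Gv,Gv'\ra$ is positive semidefinite on each $N_k$. Suppose that $J$ is defined on $\spa\{e_1,\dots,e_k\}$ and that $\la Jv,Jv'\ra=Q(v,v')$ on $M_k$. This is trivial for $k=0$. By semidefiniteness we can write $e_{k+1}=v+y$, where $v\in M_k$ and $y$ is $Q$-orthogonal to $M_k$. Since $\dim M_k\le m+1<n-2$, there is a unit vector $b\in\RR^{n-2}$ orthogonal to $J(M_k)$. Set $Je_{k+1}:=Jv+Q(y,y)^{1/2}b$. The identity then holds on $N_k$, and hence on $M_{k+1}$.
\end{proof}

\begin{theorem}\label{memory}
For every coordinate-free method with memory $m\le n-4$, there are an operator $T:\RR^n\rightrightarrows\RR^n$ and answers $u^k\in T(z^k)$ for which $(x^k)_{k\in\NN}$ does not converge to a point of $S_*$. The operator satisfies {\bf(A1)}--{\bf(A4)}, is Lipschitz in the Hausdorff metric, and has closed balls as values.
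\end{theorem}
\begin{proof}
Consider a map $G$ as in Lemma~\ref{embed} whose first component is $\la v,\eps\ra/R$, with $R>0$. Write $\hat v:=(Gv,Jv)$ and $x_*:=(R,0,\dots,0)$, so that $\la\hat v,x_*\ra=\la v,\eps\ra$. The map $v\mapsto\hat v$ preserves linear combinations and all the recorded Gram matrices. Hence the method, given the answers $\hat u^k$, produces the evaluation points $\hat z^k$ and the iterates $\hat x^k$.

We show that these answers come from an admissible operator. We have $\la\hat u^k,\hat c_{k+1}-x_*\ra=\la u^k,c_{k+1}-\eps\ra=0$. Also $\hat u^k\ne0$, because $\la u^k,e_{k+1}\ra=-\eps_{k+1}$. Since $\hat z^k=\hat c_{k+1}+\hat u^k$, it follows that
\begin{equation}\label{closer}
\|\hat c_{k+1}-x_*\|<\|\hat z^k-x_*\|.
\end{equation}
Define
\[
\rho(x):=\sup_k\max\big\{0,\ \|\hat c_{k+1}-x_*\|-\|x-\hat z^k\|\big\},\qquad T(x):=B[x-x_*,\rho(x)].
\]
By \eqref{closer}, $\rho(x)\le\|x-x_*\|$, so $x_*\in S_0$. The function $\rho$ is $1$-Lipschitz, so $T$ is $2$-Lipschitz. Finally, $\|\hat u^k-(\hat z^k-x_*)\|=\|\hat c_{k+1}-x_*\|\le\rho(\hat z^k)$, so $\hat u^k\in T(\hat z^k)$.

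First take $R=\|\eps\|$ and $Gv=(\la v,\eps\ra/R,0)$. Then $\|\hat c_k-x_*\|^2=\|\eps\|^2-\|c_k\|^2\to0$. For $x\neq x_*$, the terms in the supremum defining $\rho(x)$ tend to zero, and each is smaller than $\|x-x_*\|$ by \eqref{closer}. Thus $0\notin T(x)$, and $S_*=\{x_*\}$. If $\hat x^k\not\to x_*$, we are done. Otherwise, in the free run,
\begin{equation}\label{track}
\|x^k-c_k\|=\|\hat x^k-\hat c_k\|\to0 .
\end{equation}

Now take $R=2\|\eps\|$ and $Gv=(\la v,\eps\ra/R,\gamma(v))$, with $\gamma$ from Lemma~\ref{functional}. The second coordinate of $\hat c_k$ is $\gamma(c_k)$, which does not converge. This copy is also isometric on $N_k$, so \eqref{track} holds for it. Therefore $(\hat x^k)_{k\in\NN}$ does not converge.
\end{proof}

\section{Examples}\label{examples}

The elementary algorithms below are not meant to be efficient. Their purpose is to show that the theorems cannot be strengthened in certain directions. To begin with, the condition $n\ge2$ is necessary in Theorem~\ref{main}, because bisection converges on a compact interval.

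In the first two examples, $C$ is compact and $T$ is continuous and point-to-point. We use the residual $r(x):=\|x-P_C(x-T(x))\|$ and a continuous surjection $\psi:[0,1]\to C$, such as a Peano curve composed with $P_C$.

\begin{example}[A prescribed modulus suffices]\label{modulus}
Let $\varpi\ge0$ be continuous with $\varpi(0)=0$. Suppose that $\|T(x)-T(y)\|\le L\varpi(\|x-y\|)$ for some unknown $L$. The choice $\varpi(t)=1/\log(2+1/t)$ covers all H\"older operators. Evaluate $T$ along a dense sequence $(z^i)$ in $C$, and for $L\in\NN$ set
\[
F_{L,k}:=\{y\in C:r(z^i)\le2\|z^i-y\|+L\varpi(\|z^i-y\|)\text{ for all }i<k\}.
\]
For large $L$ these sets contain $S_*$. Hence the least $L=L_k$ with $F_{L,k}\neq\emptyset$ is bounded and nondecreasing in $k$, so it is eventually constant. Let $x^k:=\psi(\min\psi^{-1}(F_{L_k,k}))$. The minima are eventually nondecreasing, so $(x^k)$ converges, and its limit lies in $\bigcap_kF_{L,k}$ for the final $L$. By density and continuity, $r$ vanishes there. Thus the operators in Theorem~\ref{main} cannot be given a modulus of continuity that is independent of the algorithm.
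\end{example}

\begin{example}[Two successive limits suffice]\label{two}
Enumerate the rationals in $[0,1]$. Among the first $k$ of them, let $t_{j,k}$ be the least $t$ with $r(\psi(t))<1/j$, and let $t_{j,k}:=1$ if there is none. As $k\to\infty$, $t_{j,k}$ decreases to $t_j:=\inf\{t:r(\psi(t))<1/j\}$. The sequence $(t_j)$ is nondecreasing and $r(\psi(t_j))\le1/j$. Hence $\lim_j\lim_k\psi(t_{j,k})$ exists and lies in $S_*$.
\end{example}

\begin{example}[Convex values suffice]\label{convex}
Let $T$ satisfy {\bf(A1)}--{\bf(A4)} and have convex values. Take a dense sequence $(z^i)$ in $C$ and arbitrary $u^i\in T(z^i)$. In the manner of \cite{BDM}, fix $x^0\in C$ and let $x^k$ be its projection onto
\[
C_k:=\{y\in C:\la u^i,y-z^i\ra\le0\text{ for all }i<k\}\supseteq S_0 .
\]
For $l\ge k$ we have $\|x^l-x^k\|^2\le\|x^l-x^0\|^2-\|x^k-x^0\|^2$, and $\|x^l-x^0\|$ is bounded. So $x^k\to\bar x\in\bigcap_kC_k$.

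Given $y\in C$, choose $z^{i_l}$ within $1/l^2$ of $\bar x+(y-\bar x)/l$. Then $l(z^{i_l}-\bar x)\to y-\bar x$ and $\la u^{i_l},z^{i_l}-\bar x\ra\ge0$. A cluster point $u$ of $(u^{i_l})$ belongs to $T(\bar x)$ and satisfies $\la u,y-\bar x\ra\ge0$. Since $T(\bar x)$ is compact and convex, the minimax theorem \cite{Sion} gives one $u$ that works for all $y\in C$. Thus $\bar x\in S_*$, and the values in Theorem~\ref{linesearch} cannot be made convex.
\end{example}

\begin{example}[$n$ vectors suffice]
Let $T$ be as in Example~\ref{convex}, with $C=\RR^n$. Store a basis of the span $V$ of the answers received so far. Run Example~\ref{convex} inside $V$ with $x^0=0$, and restart whenever an answer enlarges $V$. Coordinates in the stored basis are determined by the Gram matrices, so this is a coordinate-free method with memory $n$. It restarts at most $n$ times, and the sets $C_k$ contain $P_V(S_0)$. After the last restart, the argument above gives $x^k\to\bar x$ and some $u\in T(\bar x)\cap V$ with $\la u,y-\bar x\ra\ge0$ for all $y\in V$. Hence $u=0$ and $\bar x\in S_*$.
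\end{example}

\section{Conclusions}\label{conclu}

For $n\ge2$, a solution provided by the Hartman--Stampacchia theorem can always be obtained from values of the operator by two successive limits, but in general not by one, even with positive probability. Under the assumptions of \cite{BDM}, single elements of $T(x)$ suffice for convex values and do not suffice in general. In the convex-valued case, the least memory of a convergent coordinate-free method lies between $n-3$ and $n$ vectors.

Theorem~\ref{memory} is proved for deterministic methods, and it allows the subroutine to return different elements when called twice at the same point. We do not know whether a similar bound holds for randomized methods or for continuous point-to-point operators.

\end{document}
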